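# Fixed-Parameter Algorithms for the Capacity Inverse Minimum Cost Flow Problem with Integer Costs and a Near-Optimal Flow

Claude

*Autonomous unpublished manuscript*

*The capacity inverse minimum cost flow problem asks for a cheapest change of the arc bounds that makes an observed feasible flow optimal. Under the sum-type weighted Hamming distance it is strongly NP-hard. We relate its complexity to how far the observed flow is from optimal. Let the costs be integers, let $N$ be the input size, and let $D\ge2$ bound the saving obtained by sending one unit around a simple residual cycle. We find a cheapest modification among those changing at most $k$ bounds in deterministic $2^{O(k^2\log k)}D^{O(k)}N^{O(1)}$ time. The problem is therefore fixed-parameter tractable in $k$ whenever $D=N^{o(1)}$. In contrast, it is W[1]-hard when $D\le N^{\varepsilon}$, for every fixed $\varepsilon>0$, and under the Exponential Time Hypothesis the exponent of $D$ cannot be $o(k/\log k)$. We also prove fixed-parameter tractability in $k$ plus the sum of the positive residual costs. These results settle the two cases left open in the classification of negative cycle deletion by Bérczi, Göke, Mendoza-Cadena and Mnich.*

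**Keywords:** *Minimum cost flow problem, inverse problem, Hamming distance, negative cycles, parameterized complexity*

## 1. Introduction

An inverse optimization problem starts from an observed solution and asks for the smallest correction of the model under which that solution is optimal; see [8] for a survey. The sum-type Hamming distance charges a penalty for each corrected parameter. It is the natural measure when only a few entries of the model are believed to be wrong.

The model considered here is the minimum cost flow problem on a directed graph with node set $V$ and arc set $A$:

$$\begin{aligned}\min\ &\sum_{(i,j)\in A}c_{ij}x_{ij}\\ \text{s.t.}\ &\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i,\quad \forall i\in V,\\ &l_{ij}\le x_{ij}\le u_{ij},\quad\forall (i,j)\in A.\end{aligned}\tag{1}$$

The costs are integers throughout. In the capacity inverse minimum cost flow (CaIMCF) problem, a feasible flow $\boldsymbol x^0$ is to be made optimal by changing $\boldsymbol l$ and $\boldsymbol u$ within prescribed ranges.

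Güler and Hamacher [7] introduced the problem and proved it NP-hard under the $l_1$ norm. Aman and Tayyebi [3] solved the bottleneck-type Hamming case in polynomial time. They proved the sum-type case strongly NP-hard on bipartite networks and asked for efficiently solvable special cases. Liu and Yao [10] proved it APX-hard. The sum-type problem amounts to deleting residual arcs until no negative cycle remains. Bérczi et al. [4] showed that this deletion problem is W[1]-hard in the number $k$ of deleted arcs, and classified it under several other parameters. Two entries of their classification remained open, both for costs in $\{-1,0,1\}$. The parameter is the number of negative arcs in one, and $k$ plus the number of positive arcs in the other.

Here, we consider observed flows that are nearly optimal in the uncorrected model. Let $D\ge2$ be such that every simple residual cycle costs at least $-D$. If the bounds and $\boldsymbol x^0$ are integral, one may take $D=\max\{2,\Delta\}$, where $\Delta$ is the difference between the cost of $\boldsymbol x^0$ and the optimal value of (1). We find a cheapest modification of at most $k$ bounds in

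$$2^{O(k^2\log k)}\,D^{O(k)}\,N^{O(1)}\tag{2}$$

time, on arbitrary networks and with arbitrary nonnegative penalties. The exponent of $D$ is optimal up to a logarithmic factor under the Exponential Time Hypothesis (ETH). We also show that both open entries of [4] are fixed-parameter tractable.

The main tool is Theorem 3.1. Without knowing which $k$ arcs will be deleted, it constructs a small family of candidate lists. For each deleted arc, one list contains that arc, preceded only by arcs that are no farther from the source after the deletion.

Section 2 formulates the problem. Section 3 proves (2). Section 4 treats small positive costs, and Section 5 gives the lower bounds. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2. Preliminaries

Parallel arcs are allowed. We write $e^-$ and $e^+$ for the tail and the head of an arc $e$. The following facts are standard [1].

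**Lemma 2.1.** A feasible flow is optimal for (1) if and only if its residual network has no negative cycle. A directed graph with integer costs has no negative cycle if and only if it has a *potential*, that is, an integer function $\pi$ with $\pi(e^+)\le\pi(e^-)+c_e$ for all arcs $e$.

By [3, Proposition 3.3 and problem (9)], it suffices to consider modifications that set a bound equal to $x^0_{ij}$. Each of them deletes one residual arc. Call a residual arc *deletable* if this modification is permitted, and *fixed* otherwise. The sum-type CaIMCF problem with at most $k$ changes is then the following problem on the residual network.

**The Negative Cycle Deletion (NCD) problem:**

*Instance:* A directed graph $G$ with integer costs, a set of deletable arcs with penalties $w_e\ge0$, and an integer $k$.

*Task:* Among the sets $F$ of at most $k$ deletable arcs for which $G-F$ has no negative cycle, find one minimizing $w(F)$, or report that none exists.

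Every NCD instance arises in this way, with $\boldsymbol b=\boldsymbol 0$, $\boldsymbol x^0=\boldsymbol l=\boldsymbol 0$ and $\boldsymbol u=\boldsymbol 1$.

To *guess* a value means to branch over all its possibilities. The solutions produced by the branches are checked, and a cheapest valid one is returned. It is therefore enough to exhibit one successful branch.

Logarithms are binary, and parameters in running times are taken to be at least 2. We use the inequality $(\log N)^a\le(2a)^aN$, which gives

$$(k+\log N)^{O(k^2)}\le 2^{O(k^2\log k)}N.\tag{3}$$

**Lemma 2.2.** Given at most $M$ nonzero integers of absolute value at most $2^\lambda$, where $\lambda$ is a positive integer, some positive integer $q\le M\lambda+2$ divides none of them.

**Proof.** Their product has absolute value at most $2^{M\lambda}$, whereas $\operatorname{lcm}(1,\dots,z)\ge2^{z-1}$ for all $z\ge1$; see [12]. Hence some $q\le M\lambda+2$ does not divide the product. □

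## 3. The Near-optimal Case

We first construct the candidate lists and show how to select arcs from them. We then apply both steps to the NCD problem.

### 3.1. Constructing candidate lists

Let $G$ be a directed graph with $N$ nodes and arcs in total, a source $s$, and lengths $\ell_e\in\{0,1\}$. We speak of *zero arcs* and *unit arcs*. A *zero path* consists of zero arcs and may be trivial. Let $k$ and $L$ be positive integers.

For a set $F$ of $k$ zero arcs, let $d(v)$ be the distance from $s$ to $v$ in $G-F$. Call $F$ *admissible* if

$$d(e^-)<\min\{L,d(e^+)\},\qquad\forall e\in F.$$

A *good list* for $e\in F$ is an ordered list of arcs containing $e$, in which both ends of every arc before $e$ satisfy $d\le d(e^-)$.

The following algorithm does not know $F$. It maintains a graph $H$, a level $\alpha$, and a family $\mathcal A$ of pairs $(O,\mu)$, where $O$ is an ordered list of nodes and $\alpha\le\mu<L$. Put $\lambda=\lceil\log(3^kN)\rceil$.

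**Algorithm 1.**

**Input:** $G$, $s$, $k$ and $L$.

**Step 1:** Set $H=G$, $\alpha=0$ and $\mathcal A=\{((s),0)\}$. Perform Steps 2–7 a total of $k$ times.

**Step 2 (advance):** Guess $\alpha'\in\{\alpha,\dots,L-1\}$. While $\alpha<\alpha'$, replace every pair $(O,\alpha)\in\mathcal A$ by $(O',\alpha+1)$, and then increase $\alpha$ by one. The list $O'$ consists of the nodes reachable from $O$ by a zero path followed by one unit arc. They are sorted by the first node of $O$ from which they can be reached in this way, with ties broken arbitrarily.

**Step 3 (blocks):** Guess a pair $(O,\alpha)\in\mathcal A$. The *block* of $o\in O$ consists of the nodes reachable by a zero path from $o$ and from no earlier node of $O$. Index the blocks in the order of $O$. In each nonempty block, choose a spanning out-tree of zero arcs rooted at $o$.

**Step 4 (chains):** At every nonleaf node of a tree, declare the arc to one child with a largest subtree *heavy*. All other tree arcs are *light*. The *rank* of a tree arc is the number of light arcs on the tree path from the root to its head. Guess $m\in\{0,\dots,\lambda\}$. A *chain* is a maximal directed tree path all of whose arcs have rank $m$. Index the chains within each block. Number the arcs along each chain $0,1,2,\dots$, and denote the number of an arc $a$ by $\nu(a)$.

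**Step 5 (output):** Guess moduli $q\le kL\lambda+2$ and $q'\le k\lambda+2$, and a residue for each. *Mark* the blocks whose indices have the chosen residue modulo $q$, and the chains whose indices have the chosen residue modulo $q'$. Guess a set $\Sigma\subseteq\{0,\dots,\lambda-1\}$ with $|\Sigma|<k$. Let $R$ consist of the arcs $a$ on marked chains in marked blocks such that $\nu(a)$ has binary digit 0 in every position of $\Sigma$. Output the arcs of $R$ that belong to $G$, sorted by block, then by chain, then by increasing $\nu$.

**Step 6 (new graph):** For each node $v$ of a marked block, add a copy $v^\circ$ and a zero arc $(v,v^\circ)$. For each previously existing zero arc $(v,v')$ with $v$ in a marked block, add the zero arc $(v^\circ,v'^\circ)$ if $v'$ is in the same block, and $(v^\circ,v')$ otherwise. Then delete the arcs of $R$, keeping their copies.

**Step 7 (new pairs):** For each $\sigma\in\{0,\dots,\lambda\}$, form two lists of the heads of the arcs of $R$. Sort first by block. Sort next by chain index, increasing in one list and decreasing in the other. Then sort by increasing $\lfloor\nu/2^\sigma\rfloor$, and finally by *decreasing* $\nu$. Add $(O'',\mu)$ to $\mathcal A$ for each such list $O''$ and each $\mu\in\{\alpha,\dots,L-1\}$.

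A zero arc leaving a block enters an earlier block. Hence a zero path from a root to a node of its block stays in that block, so the trees in Step 3 exist. Step 6 at most triples the size of $H$, which therefore never exceeds $2^\lambda$. A light arc at least halves the subtree size, so every rank is at most $\lambda$. The chains partition the arcs of rank $m$, and the first node of a chain is joined to the root by arcs of smaller rank.

**Theorem 3.1.** Algorithm 1 has $L^{4k}(k+\log N)^{O(k^2)}$ branches, each taking $(3^kLN)^{O(1)}$ time. For every admissible $F$, some branch outputs a good list for each arc of $F$.

**Proof.** We have $|\mathcal A|\le1+2k(\lambda+1)L$ and $k\le\lambda$. Each round thus has $L^4\lambda^{O(k)}$ choices, which gives the stated bounds.

Fix an admissible $F$. We describe a branch that outputs a good list for one new arc of $F$ in each round. Let $F'$ be the set of arcs not yet treated. We maintain a function $\pi$ on the nodes of $H$, possibly infinite, with the following properties.

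(a) We have $\pi\ge\alpha$, and $\pi=\max\{d,\alpha\}$ on the nodes of $G$. Every $f\in F'$ belongs to $H$ and satisfies $d(f^-)\ge\alpha$.

(b) Every arc $a$ of $H-F'$ satisfies $\pi(a^+)\le\pi(a^-)+\ell_a$.

(c) For each $f\in F'$, there are a pair $(O,\mu)\in\mathcal A$ and a node $p\in O$ such that $p$ and all its predecessors in $O$ have $\pi\le\mu$. Moreover, $H-F'$ contains a walk from $p$ to $f^-$ of length at most $d(f^-)-\mu$. We call this walk the *witness* of $f$.

Initially these properties hold with $\pi=d$.

*Advancing the level.* Take $\alpha'=\min_{f\in F'}d(f^-)$, and consider one increase of $\alpha<\alpha'$. A zero path starting at a node with $\pi=\alpha$ contains no arc of $F'$, because by (b) the first such arc would have $\pi=\alpha$ at its tail.

Suppose the witness of $f$ uses $(O,\alpha)$ and starts at $p$. Since $\pi(f^-)>\alpha$, it contains a unit arc. Let $p'$ be the head of its first unit arc. The node $p'$ and its predecessors in $O'$ are reached from $p$, or from predecessors of $p$, by a zero path and a unit arc. They therefore have $\pi\le\alpha+1$. The part of the walk starting at $p'$ is a witness for $(O',\alpha+1)$. Replacing $\pi$ by $\max\{\pi,\alpha+1\}$ restores (a)–(c).

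*Choosing an arc.* Now some $f_0\in F'$ has $d(f_0^-)=\alpha$. Its witness has length zero and uses a pair $(O,\alpha)$, starting at some $p$. Choose this pair in Step 3. The node $f_0^+$ has $\pi>\alpha$ and lies in a block whose root is $p$ or precedes $p$.

Let $B$ be the first block containing a node with $\pi>\alpha$. The root of $B$ and all nodes of earlier blocks have $\pi=\alpha$. By (b), the tree of $B$ contains an arc of $F'$. Let $m$ be the smallest rank of such an arc. Let $P$ be a chain of $B$ meeting $F'$, and let $e$ be the first arc of $F'$ on $P$.

By the choice of $m$, every chain of $B$ starts at a node with $\pi=\alpha$. Consequently,

$$\pi=\alpha\ \text{ on earlier blocks, on chains of }B\text{ avoiding }F',\text{ and on }P\text{ up to }e^-.\tag{4}$$

In particular, $d(e^-)=\alpha$ by (a).

*Choosing $R$.* Call a block *protected* if it contains the tail of an arc of $F'$ or the tail of a unit arc of a witness. Each witness has fewer than $L$ unit arcs, so at most $kL$ blocks are protected. Apply Lemma 2.2 to differences of indices. We can mark $B$ without marking any other protected block. We can likewise mark $P$ without marking any other chain of $B$ that meets $F'$.

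For each $g\in F'\setminus\{e\}$ on $P$, let $\sigma(g)$ be the highest binary position in which $\nu(e)$ and $\nu(g)$ differ. Since $\nu(e)<\nu(g)$, this digit is 0 in $\nu(e)$ and 1 in $\nu(g)$. Let $\Sigma$ be the set of these positions. Then $R\cap F'=\{e\}$. By (4) and (a), the list output in Step 5 is good for $e$.

*Restoring (a) and (b).* Put $\pi(v^\circ)=\alpha$ for $v\in B$, and $\pi(v^\circ)=\pi(v)$ in the other marked blocks. The arcs $(v,v^\circ)$ satisfy (b). An arc out of a copy of a node of $B$ ends at another such copy or in an earlier block, so its head has $\pi=\alpha$. The other marked blocks contain no tail of an arc of $F'$, so their copied arcs inherit (b). Thus (a) and (b) hold in the new graph for $F'\setminus\{e\}$.

*Restoring (c).* Take the witness of an arc $f\in F'\setminus\{e\}$. Consider a maximal subwalk of zero arcs inside a marked block other than $B$. This block is not protected. The subwalk is therefore neither the end of the witness nor followed by a unit arc, so it is followed by a zero arc leaving the block. Reroute the subwalk and that arc through the copies made in Step 6. This preserves the length and the two ends. After all such reroutings, the walk uses arcs of $R$ only inside $B$.

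If it uses none, it is a witness in the new graph with its old pair. Otherwise, let $a$ be its last arc in $R$. Let $\mu'$ be the level of its old pair plus the length of the walk up to $a^+$. Then

$$\alpha\le\pi(a^+)\le\mu'\le d(f^-)<L,$$

and the rest of the walk lies in the new graph and has length at most $d(f^-)-\mu'$. It remains to find a list from Step 7 in which all predecessors of $a^+$ have $\pi\le\mu'$.

If $a$ is not on $P$, take a list in which its chain precedes $P$, and apply (4). Suppose that $a$ is on $P$. Predecessors from other chains are covered by (4), so only $P$ matters. Since $a\notin F'$, there are three cases.

1. The arc $a$ precedes $e$. Take $\sigma=0$. The predecessors come from arcs before $a$, and (4) applies.

2. The arc $a$ follows all arcs of $F'$ on $P$. Take $\sigma=\lambda$. The predecessors come from arcs after $a$. They are reached from $a^+$ by zero paths avoiding $F'$, so they have $\pi\le\pi(a^+)$.

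3. The arc $a$ follows $e$, and $g$ is the first arc of $F'$ after $a$. Take $\sigma=\sigma(g)$. Since $\nu(e)<\nu(a)<\nu(g)$, these three numbers agree above position $\sigma$. Since $a\in R$, the digit of $\nu(a)$ in position $\sigma$ is 0. Hence
$$\lfloor\nu(e)/2^\sigma\rfloor=\lfloor\nu(a)/2^\sigma\rfloor<\lfloor\nu(g)/2^\sigma\rfloor .$$
A predecessor with a smaller quotient comes from an arc before $e$, and (4) applies. A predecessor with the same quotient comes from an arc strictly between $a$ and $g$, so it has $\pi\le\pi(a^+)$.

This restores (c). After $k$ rounds, every arc of $F$ has received a good list. □

### 3.2. Selecting the arcs

A *label system* consists of a node set, an integer $L$, a set of deletable arcs with penalties, and a set of implications

$$\pi(v)\le h\ \Longrightarrow\ \pi(v')\le h',\qquad -1\le h,h'\le L.$$

A labeling $\pi$ with values in $\{0,\dots,L\}$ is *feasible* if it satisfies the implications. It *violates* a deletable arc $e$ if $\pi(e^+)>\pi(e^-)$. Implications can express prescribed labels, and constraints $\pi(v')\le\varphi(\pi(v))$ with $\varphi$ nondecreasing.

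**Lemma 3.2.** Let an unknown feasible labeling $\pi$ violate exactly the arcs $e_1,\dots,e_k$. Suppose that the following are given for $r=1,\dots,k$:

(a) the values $\alpha_r=\pi(e_r^-)$ and $\beta_r=\pi(e_r^+)$;

(b) a set $K_r$ of deletable arcs containing $e_r$, these sets being pairwise disjoint;

(c) a list containing $e_r$ in which both ends of every earlier arc have $\pi\le\alpha_r$;

(d) a list containing $e_r$ in which both ends of every earlier arc have $\pi\ge\beta_r$.

Then a feasible labeling violating at most $k$ arcs, of total penalty at most $\sum_rw_{e_r}$, can be found in time polynomial in $L$ and the input size.

**Proof.** Restrict both lists for $r$ to their common arcs in $K_r$. Let $C_r$ consist of the remaining arcs $a$ for which no remaining arc precedes $a$ in both lists. Since $\alpha_r<\beta_r$, we have $e_r\in C_r$.

Write $C_r=(a_1,a_2,\dots)$ in the order of list (c). Arcs before $e_r$ have $\pi\le\alpha_r$ at both ends. An arc after $e_r$ must precede $e_r$ in list (d), by the definition of $C_r$. It therefore has $\pi\ge\beta_r$ at both ends.

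We seek a feasible labeling $\pi'$, violating no arc outside $\bigcup_rC_r$, and positions $j_r\in\{1,\dots,|C_r|\}$. For each $a_i\in C_r$, we require

$$j_r>i\ \Longrightarrow\ \pi'(a_i^+)\le\alpha_r,\tag{5a}$$

$$\pi'(a_i^-)\le\beta_r-1\ \Longrightarrow\ j_r>i-1,\tag{5b}$$

$$\pi'(a_i^-)\le h\ \Longrightarrow\ \pi'(a_i^+)\le h,\quad\text{for all }h<\alpha_r\text{ and all }h\ge\beta_r.\tag{5c}$$

The labeling $\pi$ and the positions of the arcs $e_r$ satisfy these conditions.

Conversely, consider any solution. If $i>j_r$, then (5b) gives $\pi'(a_i^-)\ge\beta_r$, and (5c) shows that $a_i$ is not violated. If $i<j_r$, then (5c) gives the same conclusion when $\pi'(a_i^-)<\alpha_r$, and (5a) gives it otherwise. So only $a_{j_r}$ can be violated in $C_r$.

Use the Boolean variables $[\pi'(v)\le h]$ and $[j_r>i]$. All conditions, including the monotonicity of these variables in $h$ and $i$, are implications or fixed values. The penalty of the selected arc is linear in the variables:

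$$w_{a_{j_r}}=w_{a_1}+\sum_{i=1}^{|C_r|-1}(w_{a_{i+1}}-w_{a_i})\,[j_r>i].$$

Minimizing the total is a minimum weight closure problem, which is solved by one maximum flow computation [13]. □

**Remark 1.** The sets in (b) can be guessed with $(k\log N)^{O(k)}$ branches. Index the deletable arcs. By Lemma 2.2, the indices of $e_1,\dots,e_k$ are distinct modulo some $q=O(k^2\log N)$. Guess $q$ and their $k$ residues, and take the residue classes.

### 3.3. An efficient algorithm

**Proposition 3.3.** Let $G$ be a directed graph with nonnegative integer lengths, deletable arcs with penalties, and nodes $s$ and $t$. Among the sets $F$ of at most $k$ deletable arcs with $\operatorname{dist}_{G-F}(s,t)\ge L$, a cheapest one, if any exists, can be found in $2^{O(k^2\log k)}L^{O(k)}N^{O(1)}$ time.

**Proof.** Discard the arcs of length at least $L$. By subdivision, assume that all lengths are 0 or 1 and that the deletable arcs have length 0. The size grows by a factor $O(L)$.

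Form the label system with $\pi(s)=0$, $\pi(t)=L$, and $\pi(a^+)\le\pi(a^-)+\ell_a$ for every fixed arc $a$. Deleting the arcs violated by a feasible labeling leaves distance at least $L$.

Let $F=\{e_1,\dots,e_k\}$ be an inclusion-minimal optimal solution. Here we have guessed its size and renamed it $k$; the empty case is trivial. Instead of deleting each $e_r$, give it a length $\delta_r\in\{0,\dots,L\}$. Choose $(\delta_1,\dots,\delta_k)$ coordinatewise minimal such that the $s$–$t$ distance is at least $L$. The minimality of $F$ gives $\delta_r\ge1$.

Decreasing $\delta_r$ by one creates a simple $s$–$t$ path through $e_r$ of length less than $L$. Thus, in the lengthened graph, each $e_r$ lies on a shortest $s$–$t$ path, of length exactly $L$. Let $d$ denote distance from $s$, and $\bar d$ distance to $t$, in this graph. With $\alpha_r=d(e_r^-)$ and $\beta_r=\alpha_r+\delta_r\le L$, we obtain

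$$d(e_r^+)=\beta_r,\qquad \bar d(e_r^+)=L-\beta_r,\qquad \bar d(e_r^-)=L-\alpha_r.\tag{6}$$

The labeling $\pi=\min\{d,L\}$ is feasible and violates exactly $F$.

Guess all $\alpha_r$, $\beta_r$ and $K_r$. Parallel to every arc of $K_r$, add a fixed path of $\beta_r-\alpha_r$ unit arcs, and call the result $G^*$. In $G^*-F$, this path is redundant unless it is parallel to $e_r$. Hence the distances from $s$ and to $t$ in $G^*-F$ are $d$ and $\bar d$ on the nodes of $G$.

By (6), $F$ is admissible in $G^*$ with source $s$. It is also admissible in the reverse of $G^*$ with source $t$. Run Algorithm 1 on both graphs, guess which output lists belong to which $r$, and keep only their deletable arcs.

In a successful branch, the first run supplies the lists in Lemma 3.2(c). In the second run, each end $v$ of an arc before $e_r$ has $\bar d(v)\le L-\beta_r$. Since $d(v)+\bar d(v)\ge L$, it has $\pi(v)\ge\beta_r$. This supplies the lists in (d). Lemma 3.2 now returns an optimal solution, and the running time follows from Theorem 3.1 and (3). □

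**Theorem 3.4.** Suppose that the costs are integers and every simple residual cycle costs at least $-D$, where $D\ge2$. Then the sum-type CaIMCF problem with at most $k$ changes can be solved deterministically in time (2). The value $D$ need not be given.

**Proof.** Consider the corresponding NCD instance. Give all its arcs capacity one, and compute an integral minimum cost circulation. Let its cost be $-\Lambda$, and decompose it into arc-disjoint simple cycles. If more than $k$ of them are negative, no solution exists. Otherwise $\Lambda\le kD$. If $\Lambda=0$, the empty set is optimal.

Replace the costs by the reduced costs of an integral optimal dual solution. Cycle costs do not change, and by linear programming duality the negative arc costs now sum to $-\Lambda$. Consequently, every subgraph without negative cycles has a potential with values in $\{0,\dots,\Lambda\}$: take $\Lambda$ plus the least cost of a path, possibly trivial, ending at the node.

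We use iterative compression [14, 5]. Start with the fixed arcs, and insert the deletable arcs one at a time, maintaining an optimal solution with at most $k$ arcs. If some subgraph has no solution, neither has the whole graph. At each stage, the previous solution and the new arc form a set $Y$ with $|Y|\le k+1$ such that the current graph $G$ has no negative cycle avoiding $Y$.

Compute a potential $\rho$ of $G-Y$ with values in $\{0,\dots,\Lambda\}$. Put $\ell_e=c_e+\rho(e^-)-\rho(e^+)$, which is nonnegative outside $Y$. Let $F^*$ be optimal for $G$, and let $\rho^*$ be a potential of $G-F^*$ in the same range. Set $L=2\Lambda$. Then $\theta=\rho^*-\rho+\Lambda$ is a potential of $G-F^*$ for the lengths $\ell$, with values in $\{0,\dots,L\}$.

Guess $\theta$ on the set $T$ of ends of arcs of $Y$. Let $Y_0$ consist of the arcs $e\in Y$ with $\theta(e^+)>\theta(e^-)+\ell_e$. For the correct guess, $Y_0\subseteq F^*$. Add new nodes $s,t$ to $G-Y$. For each $v\in T$, add fixed arcs $(s,v)$ of length $\theta(v)$ and $(v,t)$ of length $L-\theta(v)$. Apply Proposition 3.3 with at most $k-|Y_0|$ deletions.

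The set $F^*\setminus Y$ is a solution of this instance, as $\theta$ extends to a potential with $\theta(s)=0$ and $\theta(t)=L$. Conversely, after deleting any solution $F$, the function $\min\{L,\operatorname{dist}(s,\cdot)\}$ is a potential. The new arcs force it to equal $\theta$ on $T$. It is therefore a potential of $G-(F\cup Y_0)$, and the returned set $F\cup Y_0$ is optimal.

There are $(L+1)^{2k+2}$ guesses per stage, and $L\le2kD$. This gives (2). □

**Corollary 3.5.**

(a) With integer costs, the sum-type CaIMCF problem is fixed-parameter tractable in $k$ on every class of instances with $D=N^{o(1)}$.

(b) Suppose that all data are integral and every residual arc is deletable with penalty one. Then the problem can be solved in $2^{O(\Delta^2\log\Delta)}N^{O(1)}$ time, without a given bound on the number of changes.

(c) The unweighted NCD problem with costs in $\{-1,0,1\}$ and all arcs deletable can be solved in $2^{O(\eta^2\log\eta)}N^{O(1)}$ time, where $\eta$ is the number of negative arcs.

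(d) A cheapest feedback arc set among those with at most $k$ arcs can be found in $2^{O(k^2\log k)}N^{O(1)}$ time.

**Proof.** In (a), $D^{O(k)}\le N$ once $N$ exceeds a function of $k$.

In (b), all residual capacities are at least one, so $\Lambda\le\Delta$. Deleting the at most $\Lambda$ arcs of negative reduced cost is feasible. Hence we may take $k=D=\max\{2,\Delta\}$. In (c), deleting all negative arcs is feasible, and we may take $k=D=\max\{2,\eta\}$.

For (d), repeat the compression step with all lengths zero and $L=2k+2$. Let $\theta(v)$ count the nodes of $T$ after $v$ in a topological order of $G-F^*$. Let $Y_0$ consist of the arcs $e\in Y$ with $\theta(e^+)\ge\theta(e^-)$. Again $Y_0\subseteq F^*$, and $F^*\setminus Y$ is a solution. The resulting potential is nonincreasing on all remaining arcs and strictly decreasing on $Y\setminus Y_0$. Since every cycle meets $Y$, no cycle remains. □

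## 4. The Case of Small Positive Costs

We now allow arbitrarily negative cycles. The parameter is $k+W$, where $W$ is the sum of the positive residual costs.

**Lemma 4.1.** In a label system, a cheapest feasible labeling among those violating at most $k$ arcs, if any exists, can be found in $2^{(kL)^{O(1)}}N^{O(1)}$ time.

**Proof.** Form a graph $X$ on the pairs $(v,h)$ with $-1\le h\le L$. Identify all $(v,L)$ with a source $s$, and all $(v,-1)$ with a sink $t$. Add the arcs $(v,h)\to(v,h+1)$, and an arc $(v,h)\to(v',h')$ for each implication. For each deletable arc $e$, add the *copies* $(e^-,h)\to(e^+,h)$ for $0\le h<L$.

Let $F^*$ be the set violated by an optimal labeling. The copies of its arcs meet every $s$–$t$ path. Choose an inclusion-minimal subset $Z$ of these copies with this property, so that $|Z|\le kL$. Let $S$ be the set reachable from $s$ in $X-Z$. By minimality, every arc of $Z$ has its tail in $S$, and its head reaches $t$ in $X-Z$. Thus $Z$ is exactly the set of arcs leaving $S$.

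The labeling $\pi(v)=\min\{h:(v,h)\in S\}$ is feasible and violates only arcs of $F^*$. For each violated arc $e_r$, the copies at levels $\alpha_r=\pi(e_r^-)$ and $\beta_r-1=\pi(e_r^+)-1$ belong to $Z$.

Give all arcs of $X$ length zero. Then $Z$ is admissible, with threshold 1, in $X$ with source $s$ and in its reverse with source $t$. Guess $|Z|$, and run Algorithm 1 on both graphs. Guess the number of violated arcs, the values $\alpha_r,\beta_r$, the sets $K_r$, and which lists belong to the two copies above.

From the forward list of the first copy, keep the copies at level $\alpha_r$. Those preceding it have both ends in $S$, which gives Lemma 3.2(c). From the reverse list of the second copy, keep the copies at level $\beta_r-1$. Both ends of those preceding it reach $t$ in $X-Z$, so they lie outside $S$, which gives (d). Lemma 3.2 completes the proof. □

**Theorem 4.2.** With integer costs, the sum-type CaIMCF problem with at most $k$ changes can be solved deterministically in $2^{(k+W)^{O(1)}}N^{O(1)}$ time.

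**Proof.** Subdivide the deletable residual arcs so that all deletable arcs have cost zero. By iterative compression, assume that a set $Y$ of at most $k+1$ arcs meeting all negative cycles is known. Let $T$ contain the ends of the arcs of $Y$ and of all positive arcs. Let $F^*$ be optimal, and let $\rho$ be a potential of $G-F^*$. Define the set of integers

$$E=\rho(T)\ \cup\bigcup_{e:\,c_e>0}\{\rho(e^-),\dots,\rho(e^-)+c_e\}.$$

Then $|E|=O(k+W)$.

Make each element of $E$ a *rigid level*, and each maximal interval of $\mathbb Z\setminus E$ an *elastic level*. Number the levels $0,\dots,L$ in increasing order, so that $L=O(k+W)$ and level 0 is elastic. Let $\psi(z)$ be the level of an integer $z$. Put $\varphi(h)=h-1$ for rigid $h$, and $\varphi(h)=h$ for elastic $h$. The function $\varphi$ is nondecreasing, and $\psi(z-1)\le\varphi(\psi(z))$ for all $z$.

Guess $L$, which levels are rigid, and the values $\psi(\rho(v))$ for $v\in T$. Form the label system that prescribes these values and requires

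$$\pi(e^+)\le\varphi^{|c_e|}(\pi(e^-))\quad\text{for every fixed arc }e\text{ with }c_e\le0,\tag{7}$$

where the exponent denotes iteration. At most $L$ iterations need to be computed. For the correct guess, $\psi\circ\rho$ is feasible and violates only arcs of $F^*$. Lemma 4.1 thus finds a feasible $\pi$ whose violated set $F$ satisfies $|F|\le k$ and $w(F)\le w(F^*)$.

We show that $G-F$ has no negative cycle. A cycle avoiding $T$ avoids $Y$, so it is nonnegative. Call each elastic level, and each maximal run of rigid levels, a *zone*. Along a nonpositive arc of $G-F$, the label does not increase. Along a positive arc $e$, both labels are prescribed. By the definition of $E$, any increase along $e$ is at most $c_e$ and stays within one zone. Hence no arc leads to a higher zone.

A cycle meeting $T$ therefore lies within one run of rigid levels. Within such a run, (7) implies $\pi(e^+)\le\pi(e^-)+c_e$. The same inequality holds for the positive and the deletable arcs of the cycle. Summing it shows that the cycle is nonnegative. □

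## 5. The General Case

We finally show that the dependence on $D$ in Theorem 3.4 is nearly the best possible. We reduce from the following problem.

**The Binary Constraint Satisfaction (BCS) problem:**

*Instance:* Variables with domain $\{1,\dots,n\}$, and $\kappa$ constraints, each listing the allowed pairs of values for two variables.

*Question:* Is there an assignment satisfying all constraints?

This problem is W[1]-hard in $\kappa$, since it contains the clique problem. It also contains partitioned subgraph isomorphism with $\kappa$ pattern edges. Marx's theorem [11] therefore excludes an $f(\kappa)n^{o(\kappa/\log\kappa)}$ algorithm under ETH, for every computable $f$.

**Theorem 5.1.** Consider the sum-type CaIMCF problem with integral data, in which every residual arc is deletable with penalty one.

(a) For every fixed $\varepsilon>0$, it is W[1]-hard in $k$ on instances with $\Delta\le N^\varepsilon$.

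(b) Under ETH, it has no $f(k)\Delta^{o(k/\log k)}N^{O(1)}$ algorithm, for any computable $f$.

Both statements also hold with $D$ in place of $\Delta$.

**Proof.** Take a BCS instance in which every variable occurs in a constraint and every constraint has an allowed pair. We describe fixed arcs by the inequalities they impose on a potential $\pi$, normalized to be zero at a reference node. Put $M=2n+1$. For each variable $X$, create a node with $0\le\pi(X)\le n$.

Consider a constraint on $X$ and $X'$ with allowed pairs $(a_1,a'_1),\dots,(a_r,a'_r)$. Create four disjoint paths, each of the form $z_0,\dots,z_r$, consisting of deletable arcs of cost zero.

- On the first path, require $\pi(z_0)=0$ and $\pi(z_r)=M+\pi(X)$. Parallel to its $j$th arc, add a fixed arc of cost $M+a_j$.
- On the second path, require $\pi(z_0)=\pi(X)$ and $\pi(z_r)=M+n$. Parallel to its $j$th arc, add a fixed arc of cost $M+n-a_j$.
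- Construct the other two paths in the same way from $X'$ and the values $a'_j$.
- For each $j$, require the potentials of the four nodes with index $j$ to differ pairwise by at most $n$.

Every path starts at a value in $[0,n]$ and ends at a value in $[M,M+n]$. Set $k=4\kappa$.

**Claim.** The BCS instance is satisfiable if and only if at most $k$ deletions destroy all negative cycles.

*Necessity:* Give each variable node its assigned value. If a constraint is satisfied by its $j$th pair, delete the $j$th arc on each of its four paths. On each path, give the nodes before that arc the starting value, and the other nodes the final value. All remaining inequalities hold.

*Sufficiency:* Take a potential after the deletions. Each path needs a deletion, so each has exactly one. The nodes before it have value at most $n$, and those after it have value at least $M$. Since $M-n>n$, the four paths of a constraint are cut at the same index $j$. On the first path, the parallel arc gives $\pi(X)\le a_j$. On the second, it gives $\pi(X)\ge a_j$. Likewise $\pi(X')=a'_j$. Thus all constraints are satisfied, and the claim follows.

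Replace each fixed arc by $k+1$ deletable parallel copies, which does not change the answer. Take the zero flow and unit capacities. The input size and $\Delta$ are polynomial in $n$ and $\kappa$, and $k=4\kappa$. This proves (b). Adding polynomially many isolated nodes ensures $\max\{2,\Delta\}\le N^\varepsilon$, which proves (a). The last assertion follows by taking $D=\max\{2,\Delta\}$. □

## 6. Comparison of Results

The results in [3, 7, 10] show that the sum-type and $l_1$ problems are hard in general. Theorems 3.4 and 5.1 locate the boundary for few changes and integer costs: a gap of $N^{o(1)}$ permits a fixed-parameter algorithm, and a gap of $N^\varepsilon$ does not, unless FPT = W[1]. Since each useful change has a known size, our algorithms also cover the $l_1$ norm with at most $k$ changes.

Bérczi et al. [4] obtained algorithms for their two open parameterizations when all costs are $\pm1$. Corollary 3.5(c) and Theorem 4.2 allow zero costs and settle both entries of their Table 1. Zero costs are the main obstacle. With positive lengths, a path shorter than $L$ has fewer than $L$ arcs, and one can branch on them, as is done for length-bounded cuts by Golovach and Thilikos [6]. Proposition 3.3 keeps the dependence $L^{O(k)}$ when such paths have arbitrarily many arcs.

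The closest method is the flow augmentation of Kim, Kratsch, Pilipczuk and Wahlström [9]. Their theorem on bundled cuts with pairwise linked arcs applies to the graph $X$ of Lemma 4.1. It gives another proof of that lemma. Together with our reductions, it would also give Theorem 4.2 and fixed-parameter tractability in $k+D$. However, it treats the $L$ copies of an arc separately, and its running time is exponential in a polynomial in $kL$. Theorem 3.1 handles all copies of an arc in one round. This makes (2) polynomial in $D$ for fixed $k$, and extends tractability from gaps bounded by a small power of $\log N$ to all gaps $N^{o(1)}$. Our proofs do not use flow augmentation, and Corollary 3.5(d) improves the factor $2^{O(k^8\log k)}$ obtained in [9] for weighted feedback arc sets.

Several ingredients are borrowed. Heavy paths are due to Sleator and Tarjan [15], and Remark 1 is a form of color coding [2]. Marking blocks so as to avoid a few short walks is similar to the sampling of Weimann and Yuster [16]. Choosing one arc from each of several ordered lists follows the final stage of the algorithms in [9], where the lists come from flow paths.

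## 7. Conclusion and Future Research

For integer costs, a cheapest modification of at most $k$ bounds can be found in $2^{O(k^2\log k)}D^{O(k)}N^{O(1)}$ time, and under ETH the exponent of $D$ is optimal up to a factor $O(\log k)$. The problem is also fixed-parameter tractable in $k$ plus the sum of the positive residual costs.

Two questions remain. The quadratic term in the exponent comes only from guessing the set $\Sigma$ in Algorithm 1, and it would be interesting to obtain the running time $(kD)^{O(k)}N^{O(1)}$. We also do not know whether the bound of Theorem 4.2 can be improved to $f(k)W^{O(k)}N^{O(1)}$.
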